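# Contextual control barrier functions of logarithmic order for discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned predictive control barrier function (PCBF) is tied to the obstacle layout used in training, and barriers designed for single obstacles can conflict when combined. We study how many obstacles a barrier must consider jointly. For every Lipschitz discrete-time system on a bounded domain, with $n$ states, $m$ inputs and static obstacles, we construct a barrier that is a maximum of terms involving at most $r$ obstacles each. In every environment, it guarantees robust invariance of its safe set and finite-time recovery from its domain. In a Poisson environment, it is with high probability no more conservative than an infinite-horizon PCBF, with robustness margin and decrease rate $\varepsilon$, for an environment $K$ times as dense. For a fixed Lipschitz constant and confidence, $r=O((n+m)\log(1/\varepsilon))$ and $K=O(r\log r)$ suffice, regardless of the number of obstacles. Neither bound can be improved by more than a factor $O(\log r)$ while the other is retained. For a double-integrator vehicle with bounded lateral speed among Poisson obstacles of density $\rho\to0$, the highest speed certifiable with fixed $r$ is of order $\rho^{-r/(r+1)}$. The general construction uses a state grid and is not claimed to be computationally efficient.

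## I. INTRODUCTION

A safety filter overrides a proposed input when applying it could lead to a constraint violation. The predictive control barrier function (PCBF) of Wabersich and Zeilinger [2] bases this decision on a soft-constrained optimal control problem, which also steers the system back to safety after a violation. Didier and Zeilinger [1] replace its value function with a regressor, removing the prediction horizon from the online problem. Their race car example is trained on one layout of nine obstacles, and they leave the inclusion of environmental context as future work.

A new layout may contain any number of obstacles. A common response is to design a barrier for one obstacle and take the worst value over those present. Under input constraints this can fail, since one obstacle may require a left turn while another requires a right turn. Taking the worst PCBF value over all groups of $r$ obstacles also fails, because a long wall can be impassable although every small part of it can be avoided.

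The wall shows more. Each small part of a closed wall also belongs to a wall with a gap, so any valid barrier that examines $r$ obstacles at a time must reject some passable environments. We therefore ask how large $r$ must be for a barrier to be valid in *all* environments and competitive with predictive control in *typical* ones. We call $r$ the order of the barrier.

*Contributions.* Consider a Lipschitz system on a bounded domain with static obstacles. Let $Q$, defined in (6), be essentially the size of a state-input grid at the resolution of the robustness margin.

1. For every $r$, we construct an order-$r$ barrier that is valid in every environment. For Poisson obstacles, it is with high probability bounded above by a robust infinite-horizon PCBF of an environment that is denser by a factor $K=O(Q^{2/(r+1)}\log Q\log\log Q)$. Order $\lceil\log Q\rceil$ thus gives $K=O(\log Q\log\log Q)$ (Theorem 1).
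2. We give linear systems for which this trade-off is nearly optimal. Fixed order forces $K\ge Q^{\Omega(1/r)}$, and order $O(\log Q)$ forces $K=\Omega(\log Q)$ (Theorem 2). On the same systems, a one-pass encoder of the obstacle list needs $Q^{\Omega(1)}$ bits to achieve a polylogarithmic $K$ (Proposition 2).
3. For a double-integrator vehicle with bounded lateral speed, we determine the speed that invariant sets of each fixed order can certify in a sparse Poisson field. It is of order $\rho^{-r/(r+1)}$, which rises from $\rho^{-1/2}$ for per-obstacle designs towards the absolute limit $\rho^{-1}$ (Theorem 3).

*Related Work.* The fact that collision avoidance does not decompose over obstacles is familiar from the theory of inevitable collision states [3]. Smooth composition of barriers is developed in [4], joint feasibility for a given set of constraints under input bounds in [5], and filtering with infinitely many constraints in [6]. Closest in aim are recent transferable neural barriers. In [7], single-obstacle barriers are aggregated by a smooth minimum. In [8], per-obstacle certificates transfer to every map, provided one input satisfies all obstacle constraints. In [9], a value network is conditioned on an encoded observation. Here joint feasibility is proved for all layouts, together with upper and lower bounds on the conservatism it requires.

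Speed limits in Poisson forests were studied in [10] for planners with no restriction on order. Lower bounds on the latent dimension of pooling architectures are given in [11] for universal representation. Proposition 2 instead concerns a single safety decision that may be conservative.

Our main tool is Razborov's approximation method for monotone circuits [12], in the robust sunflower form of [13], [14]; see [15] for a recent general formulation. That method discards large terms and tolerates errors in both directions, whereas a barrier must satisfy its decrease condition exactly. We apply it to the fixed point of a safety game and keep the large terms as a global veto. A degree cap, similar to those in hypergraph container algorithms [16], makes the estimates independent of the number of possible obstacles. The only non-elementary external result we use is the spread lemma of [17], in the form due to Rao and Tao recorded in [18].

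*Structure.* Sections II and III introduce contextual barriers and the predictive benchmark. Section IV gives the construction and Section V its analysis. Section VI treats the two examples.

*Notation.* The norm $\|\cdot\|$ and all distances refer to the maximum norm. Logarithms are natural, and $(t)_+=\max\{t,0\}$. A $p$-random subset of a finite set contains each element independently with probability $p$.

## II. PRELIMINARIES

Consider the system
$$x(k+1)=f(x(k),u(k),w(k)),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathcal U\subset\mathbb R^m$ and disturbance $w$ in a non-empty set $\mathcal W$. An obstacle is a point of a compact metric space $\Omega$, describing for instance its position and shape. An *environment* is a finite set $O\subset\Omega$, which is known and constant during operation. The state constraint is
$$c(x,O):=\max\Big\{c_0(x),\ \max_{o\in O}c_1(x,o)\Big\}\le0,$$
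where $c_0$ collects the constraints common to all environments.

**Assumption 1 (Regularity and scaling).** Let $\mathcal B=[-1,1]^n$. The set $\mathcal U\subseteq[-1,1]^m$ is non-empty and compact, $c_0\ge1$ outside $\mathcal B$, and $c_1$ is continuous. For some $L\ge1$, the functions $c_0$ and $c_1(\cdot,o)$ are $L$-Lipschitz, and $f(\cdot,\cdot,w)$ is $L$-Lipschitz on $\mathcal B\times\mathcal U$, for all $o$ and $w$.

Throughout, we fix a decrease rate $\Delta$ such that $1/\Delta\ge2$ is an integer.

**Definition 1 (Control barrier function).** A function $h:\mathbb R^n\to[-\Delta,1]$ is a control barrier function (CBF) for $O$ with margin $\varepsilon\ge0$ if
$$h(x)\ge\min\{c(x,O)+\varepsilon,\,1\}\quad\forall x,\tag{2}$$
and for every $x$ with $h(x)<1$ there is $u\in\mathcal U$ such that
$$h(f(x,u,w)+e)\le(h(x))_+-\Delta\quad\forall w\in\mathcal W,\ \|e\|\le\varepsilon.\tag{3}$$

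Under inputs satisfying (3), the safe set $\mathcal S=\{h\le0\}$ is robustly invariant and satisfies the constraints. It is reached from the domain $\mathcal D=\{h\le1-\Delta\}$ in fewer than $1/\Delta$ steps. If $h$ is continuous, $\mathcal D\neq\emptyset$ and $0\in\mathcal W$, then $h$ is a CBF in the sense of [1, Definition 1]. The function $h\equiv1$ certifies no state. It must be allowed, since some environments admit no safe behaviour.

**Definition 2 (Contextual CBF and order).** A contextual CBF is a function $h(x,O)$ such that $h(\cdot,O)$ is a CBF with margin $0$ for every environment $O$. It has order $r$ if
$$h(x,O)=\max_{T\subseteq O,\ |T|\le r}h(x,T)\quad\forall x,O.\tag{4}$$
Similarly, a *safe-set map* assigns to every $O$ a robustly control invariant set $\mathcal S(O)\subseteq\{c(\cdot,O)\le0\}$. It has order $r$ if $\mathcal S(O)=\bigcap_{T\subseteq O,|T|\le r}\mathcal S(T)$. For each $x$, the dependence on $O$ is required to be measurable.

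Order $r$ implies every higher order. The zero sublevel sets of an order-$r$ contextual CBF form an order-$r$ safe-set map.

## III. PRELIMINARIES ON PREDICTIVE CONTROL BARRIER FUNCTIONS

The continuous extension in [1] minimises the largest slack of increasingly tightened constraints along a prediction. Our benchmark is a robust, infinite-horizon counterpart of that problem. Define the levels
$$\Sigma=\{-\Delta,0,\Delta,\dots,1-\Delta\},\qquad s^+=(s)_+-\Delta\in\Sigma\quad(s\in\Sigma).$$
Let $h^\varepsilon_{\rm PB}(x,O)$ be the smallest $s\in\Sigma$ for which some causal state-feedback controller with values in $\mathcal U$ ensures
$$c(x_k,O)+\varepsilon\le\max\{s-k\Delta,-\Delta\}\quad\forall k\ge0\tag{5}$$
along all trajectories $x_0=x$, $x_{k+1}=f(x_k,u_k,w_k)+e_k$ with $w_k\in\mathcal W$ and $\|e_k\|\le\varepsilon$. If there is no such level, set $h^\varepsilon_{\rm PB}(x,O)=1$.

Up to rounding to $\Sigma$, no CBF with the same margin is less conservative, even one designed for $O$ alone.

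**Lemma 1.** *The function $h^\varepsilon_{\rm PB}(\cdot,O)$ is a CBF for $O$ with margin $\varepsilon$. If $h$ is another such CBF and $h(x)\le s\in\Sigma$, then $h^\varepsilon_{\rm PB}(x,O)\le s$.*

*Proof.* The case $k=0$ of (5) gives (2). After its first input, a controller achieving level $s$ achieves level $s^+$ from every successor, which gives (3). For the second claim, iterating (3) yields $h(x_k)\le\max\{s-k\Delta,-\Delta\}<1$, and (2) then implies (5). ∎

## IV. CONSTRUCTION OF A LOW-ORDER BARRIER

We first express failure of the barrier conditions through finitely many inference rules. We then attach small obstacle patterns to their conclusions and build the barrier from these patterns.

### A. Finite Rule System

Fix $\varepsilon,\delta\in(0,1)$ and put $\eta=\varepsilon/(8L)$. We call the elements of $\eta\mathbb Z^n$ grid points and write $\Xi=\eta\mathbb Z^n\cap\mathcal B$, so that $|\Xi|\le(17L/\varepsilon)^n$. Choose $u_1,\dots,u_M\in\mathcal U$, with $M\le(17L/\varepsilon)^m$, such that every input is within $\eta$ of one of them. For $\xi\in\Xi$, let
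$$\mathcal N(\xi,j)=\{\xi'\in\eta\mathbb Z^n\mid \|\xi'-f(\xi,u_j,w)\|\le(L+2)\eta\text{ for some }w\in\mathcal W\}.$$

Partition $\Omega$ into finitely many Borel cells $\Omega_i$, $i\in I$, on each of which $c_1(\xi,\cdot)$ varies by at most $\varepsilon/2$ for every $\xi\in\Xi$. This is possible by uniform continuity, and the property is preserved under refinement. Let $J(O)\subseteq I$ be the set of cells that meet $O$.

The set $\mathcal V$ of *nodes* consists of the pairs $(\xi,s)\in\Xi\times\Sigma$ and the triples $(\xi,s,j)$ with $0\le j\le M$. A pair represents the statement that level $s$ cannot be certified at $\xi$. A triple represents the statement that the first $j$ inputs fail to certify it. We have
$$|\mathcal V|\le\delta Q,\qquad Q:=\frac{6}{\delta\Delta}\Big(\frac{17L}{\varepsilon}\Big)^{n+m}.\tag{6}$$

A rule has the form $A\to\nu$, with $A\subseteq I$ and $|A|\le1$, or the form $\nu',\nu''\to\nu$, with nodes $\nu',\nu''$. A rule with a single node as premise is the case $\nu'=\nu''$. We use the following rules.

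- **(R1)** $\emptyset\to(\xi,s)$ if $c_0(\xi)>s-\varepsilon/8$, and $\{i\}\to(\xi,s)$ if $\sup_{o\in\Omega_i}c_1(\xi,o)>s-\varepsilon/8$.
- **(R2)** $\emptyset\to(\xi,s,0)$ and $(\xi,s,M)\to(\xi,s)$.
- **(R3)** $(\xi,s,j-1),(\xi',s^+)\to(\xi,s,j)$ for $j\ge1$ and $\xi'\in\mathcal N(\xi,j)$. The second premise is omitted if $\xi'\notin\Xi$.
- **(R4)** $(\xi,s+\Delta)\to(\xi,s)$ if $s+\Delta\in\Sigma$.

For $J\subseteq I$, a set of nodes is *$J$-closed* if it contains the conclusion of every rule $A\to\nu$ with $A\subseteq J$, and of every rule whose premises are nodes in the set. We denote the smallest $J$-closed set by $\mathcal L(J)$.

### B. Obstacle Patterns

Membership in $\mathcal L(J)$ may depend on many obstacles jointly. We replace it with a larger closed set that is determined by groups of at most $r$ cells.

Fix integers $r,\kappa\ge1$. Algorithm 1 builds for each node $\nu$ a family $\mathcal A_\nu$ of subsets of $I$, called *patterns*. A pattern is *short* if its size is at most $r/2$, and *long* otherwise. For $G\subseteq I$, define
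$$d^j_\nu(G)=|\{G'\in\mathcal A_\nu\mid G\subseteq G',\ |G'|=j\}|.$$
The set $G$ is *covered* at $\nu$ if it contains a member of $\mathcal A_\nu$. It is *saturated* at $\nu$ if $d^j_\nu(G)\ge\kappa^{j-|G|}$ for some $j>|G|$.

> **Algorithm 1** Pattern closure
>
> Start with all $\mathcal A_\nu$ empty. Repeatedly execute the first applicable step, and stop when none applies.
>
> 1. If some node $\nu$ has an uncovered saturated set, add an inclusion-minimal such set to $\mathcal A_\nu$.
> 2. If a rule $A\to\nu$ has $A$ uncovered at $\nu$, add $A$ to $\mathcal A_\nu$.
> 3. If there are a rule $\nu',\nu''\to\nu$ and short patterns $G'\in\mathcal A_{\nu'}$, $G''\in\mathcal A_{\nu''}$ whose union is uncovered at $\nu$, add $G'\cup G''$ to $\mathcal A_\nu$.

Every step adds a new pattern and none is removed, so the algorithm terminates. All patterns have size at most $r$. Steps 2 and 3 are exact deductions. Step 1 is conservative: it declares a group of obstacles dangerous once the group has many dangerous completions.

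Using the final families, define the rejected nodes
$$\mathcal R(J)=\begin{cases}\mathcal V&\text{if $J$ contains a long pattern of any node,}\\ \{\nu\mid J\text{ is covered at }\nu\}&\text{otherwise.}\end{cases}\tag{7}$$

### C. The Barrier

For grid points outside $\Xi$, set $H(\xi,O)=1$. For $\xi\in\Xi$, set
$$H(\xi,O)=\max\big(\{-\Delta\}\cup\{s+\Delta\mid(\xi,s)\in\mathcal R(J(O))\}\big).$$
The proposed barrier is
$$h(x,O)=\max_{\xi\in\eta\mathbb Z^n}\Big[H(\xi,O)-\frac2\eta\big(\|x-\xi\|-\eta\big)_+\Big].\tag{8}$$
Terms with $\|x-\xi\|\ge2\eta$ are at most $-1$, so
$$\max_{\|\xi-x\|\le\eta}H(\xi,O)\le h(x,O)\le\max_{\|\xi-x\|\le2\eta}H(\xi,O).\tag{9}$$

## V. MAIN THEORETICAL ANALYSIS

We show first that (8) is valid in every environment. We then bound its conservatism in random environments.

### A. Validity in Every Environment

**Proposition 1.** *Let Assumption 1 hold. The function (8) is a contextual CBF of order $r$ and is $16L/\varepsilon$-Lipschitz in $x$.*

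*Proof.* The Lipschitz bound follows from (8), and (9) gives the range $[-\Delta,1]$.

*1) Order.* By (7), $\nu\in\mathcal R(J)$ if and only if $J$ contains a pattern of $\nu$ or a long pattern of any node. Since patterns have size at most $r$,
$$\mathcal R(J(O))=\bigcup_{T\subseteq O,\ |T|\le r}\mathcal R(J(T)).$$
Interchanging maxima gives (4).

*2) Closedness.* The set $\mathcal R(J)$ is $J$-closed. This is clear if $J$ contains a long pattern, so suppose it does not. A rule $A\to\nu$ with $A\subseteq J$ is respected because step 2 no longer applies. Suppose both premises of $\nu',\nu''\to\nu$ lie in $\mathcal R(J)$. Then $J$ contains short patterns of both nodes. Their union is covered at $\nu$ because step 3 no longer applies, so $\nu\in\mathcal R(J)$.

Write $\mathcal R=\mathcal R(J(O))$. Closedness under (R4) gives, for $\xi\in\Xi$ and $s\in\Sigma$,
$$H(\xi,O)\le s\iff(\xi,s)\notin\mathcal R.\tag{10}$$

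*3) Constraints.* If $x\notin\mathcal B$, some grid point outside $\mathcal B$ is within $\eta$ of $x$, and $h(x,O)=1$. Suppose now that $h(x,O)<1$, so $x\in\mathcal B$. Choose a grid point $\xi$ within $\eta$ of $x$ and put $s=H(\xi,O)\le h(x,O)$. Then $\xi\in\Xi$, $s\in\Sigma$ and $(\xi,s)\notin\mathcal R$. By (R1),
$$c(x,O)\le c(\xi,O)+L\eta\le s\le h(x,O),$$
which proves (2) with margin $0$.

*4) Decrease.* By (R2), $(\xi,s,0)\in\mathcal R$ and $(\xi,s,M)\notin\mathcal R$. Choose $j$ with $(\xi,s,j-1)\in\mathcal R$ and $(\xi,s,j)\notin\mathcal R$. By (R3) and (10), every $\xi'\in\mathcal N(\xi,j)$ lies in $\Xi$ and satisfies $H(\xi',O)\le s^+$. Every grid point within $2\eta$ of $f(x,u_j,w)$ belongs to $\mathcal N(\xi,j)$. Hence (9) gives
$$h(f(x,u_j,w),O)\le s^+\le(h(x,O))_+-\Delta\quad\forall w\in\mathcal W.\qquad∎$$

### B. Comparison with the PCBF

The exact closure $\mathcal L$ rejects nothing that the robust PCBF certifies.

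**Lemma 2.** *Let Assumption 1 hold and let $O'$ be an environment. If $h^\varepsilon_{\rm PB}(x,O')\le s\in\Sigma$, then every grid point $\xi$ within $2\eta$ of $x$ satisfies $\xi\in\Xi$ and $(\xi,s)\notin\mathcal L(J(O'))$.*

*Proof.* Call a pair $(\xi,s)$ *good* if such an $x$ exists. By (2), a good pair satisfies
$$c(\xi,O')\le s-\varepsilon+2L\eta=s-3\varepsilon/4.$$
Both $x$ and $\xi$ therefore lie in $\mathcal B$. Since $c_1(\xi,\cdot)$ varies by at most $\varepsilon/2$ on each cell, no rule (R1) with premise contained in $J(O')$ concludes $(\xi,s)$.

By Lemma 1, there is an input $u$ satisfying (3) for $h^\varepsilon_{\rm PB}$ at $x$. Choose $j^*=j^*(\xi,s)\geq 1$ with $\|u_{j^*}-u\|\le\eta$. Every $\xi'\in\mathcal N(\xi,j^*)$ is within $(3L+2)\eta\le\varepsilon$ of some $f(x,u,w)$. Thus $h^\varepsilon_{\rm PB}(\xi',O')\le s^+$, so $(\xi',s^+)$ is good and $\xi'\in\Xi$.

Call a triple $(\xi,s,j)$ good if $(\xi,s)$ is good and $j\ge j^*(\xi,s)$. No triple $(\xi,s,0)$ is good. Every remaining rule with a good conclusion has a good premise. In (R3), it is the first premise if $j>j^*$ and the second if $j=j^*$. For (R2) and (R4), this is immediate. The nodes that are not good thus form a $J(O')$-closed set, which contains $\mathcal L(J(O'))$. ∎

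It remains to compare $\mathcal R$ with $\mathcal L$. The priority given to step 1 controls all patterns ever added.

**Lemma 3.** *Throughout Algorithm 1, $d^j_\nu(G)\le\kappa^{j-|G|}$ for all $\nu$, $G$ and $j\ge|G|$. In particular, each node has at most $\kappa^j$ patterns of size $j$.*

*Proof.* The claim holds initially and is trivial for $j=|G|$. Suppose $G'$ is about to be added at $\nu$, and let $G\subsetneq G'$. Since $G'$ is uncovered, so is $G$. The set $G$ is not saturated, by minimality in step 1 and by the priority of step 1 otherwise. Hence the integer $d^{|G'|}_\nu(G)$ is smaller than $\kappa^{|G'|-|G|}$, and increasing it by one preserves the bound. The last claim is the case $G=\emptyset$. ∎

**Lemma 4 (Spread lemma, reformulated from [18, Theorem 3]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$, and let $\mathcal F$ be a family of at least $\kappa^k$ subsets of $I$ of size $k$. Suppose each non-empty set $Z$ is contained in at most $\kappa^{k-|Z|}$ members. For $0<p\le1/2$, a $p$-random subset of $I$ contains no member of $\mathcal F$ with probability at most $2ke^{-p\kappa/C_0}$.*

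The cited theorem gives the bound $ke^{-p\kappa/C_0}$ when $k\ge2$ and this number is at most $1/2$. If the number is larger, the stated bound is trivial. For $k=1$, the probability is at most $(1-p)^\kappa$.

**Lemma 5.** *Let $J\subseteq J'$ be random subsets of $I$. Suppose $J'$ is $p$-random, with $p\le1/2$ and $t:=p\kappa\ge2$. Suppose also that $\mathbb P(G\subseteq J)\le(\theta/\kappa)^{|G|}$ for all $G$, where $0<\theta\le1/2$. Then*
$$\mathbb P\big(\mathcal R(J)\not\subseteq\mathcal L(J')\big)\le|\mathcal V|\Big(2\theta^{(r+1)/2}+2r\,t^re^{-t/C_0}\Big).\tag{11}$$

*Proof.* *1) Long patterns.* By Lemma 3, the probability that $J$ contains a long pattern is at most
$$|\mathcal V|\sum_{j>r/2}\theta^j\le2|\mathcal V|\theta^{(r+1)/2}.$$

*2) Patterns added in step 1.* Consider such a pattern $G$ at a node $\nu$, and let $j$ witness its saturation. Let $\mathcal F$ consist of the sets $G'\setminus G$, where $G'\supset G$ ranges over the patterns of size $j$ already in $\mathcal A_\nu$ when $G$ is added. With $k=j-|G|\le r$, saturation and Lemma 3 show that $\mathcal F$ satisfies the hypotheses of Lemma 4.

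Call this addition *unjustified* if $J'$ contains $G$ but no member of $\mathcal F$. The two events concern disjoint sets of cells, so this has probability at most $p^{|G|}\,2re^{-t/C_0}$. Since $|G|<r$, Lemma 3 bounds the probability of any unjustified addition by
$$|\mathcal V|\sum_{i=0}^{r-1}(p\kappa)^i\,2re^{-t/C_0}\le2|\mathcal V|\,r\,t^re^{-t/C_0}.$$

*3) Induction.* Suppose no addition is unjustified. We claim that
$$G\in\mathcal A_\nu,\quad G\subseteq J'\quad\Longrightarrow\quad\nu\in\mathcal L(J'),\tag{12}$$
and argue by induction on the time at which $G$ was added. If it was added in step 1, then $J'$ contains an earlier pattern of the same node. If it was added in step 2, then $G\to\nu$ is a rule. If it was added in step 3, then $J'$ contains earlier patterns of both premises. These premises lie in $\mathcal L(J')$, and hence so does $\nu$.

If in addition $J$ contains no long pattern, then (7), (12) and $J\subseteq J'$ give $\mathcal R(J)\subseteq\mathcal L(J')$. ∎

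The bound (11) involves neither the number of cells nor the length of a chain of deductions. This is why the number of obstacles and the prediction horizon are absent from the main result.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1)$, and let $\mu$ be a finite non-atomic Borel measure on $\Omega$. With $Q$ as in (6), let $r\ge1$ be an integer and*
$$K\ge C\,Q^{2/(r+1)}\log Q\,\log\log Q.\tag{13}$$
*Then there is a contextual CBF $h$ of order $r$, which is $16L/\varepsilon$-Lipschitz in $x$, with the following property. If $O$ and $O^+$ are independent Poisson processes with intensities $\mu$ and $(K-1)\mu$, then with probability at least $1-\delta$,*
$$h(x,O)\le h^\varepsilon_{\rm PB}(x,O\cup O^+)\quad\forall x\in\mathbb R^n.\tag{14}$$
*In particular, $r=\lceil\log Q\rceil$ permits $K=e^2C\log Q\log\log Q$.*

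*Proof.* Put $\Lambda=\log Q>7$ and $O'=O\cup O^+$. It suffices to treat $r\le\lceil\Lambda\rceil$. For larger $r$ we use order $\lceil\Lambda\rceil$, at the cost of a factor $e^2$ in $C$.

*1) Choice of cells.* Start with a partition as in Section IV-A, consisting of $n_\Omega$ pieces. Set
$$\theta=\tfrac12(6Q)^{-2/(r+1)},\qquad a=\theta/\kappa,\qquad p=1-e^{-Ka},$$
with the integer $\kappa$ so large that $n_\Omega Ka\le\delta/3$. Since $\mu$ is non-atomic, each piece can be split into cells of mass $a$ and at most one remainder of smaller mass. Construct $h$ with these cells and this $\kappa$. Proposition 1 gives all claims except (14).

*2) Coupling.* Distinct cells are occupied independently, so $\mathbb P(G\subseteq J(O))\le a^{|G|}$. Enlarge $J(O')$ to $J'$ by adding each remainder cell $i$ independently with probability $1-e^{-K(a-\mu(\Omega_i))}$. Then $J'$ is $p$-random, contains $J(O)$, and satisfies
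$$\mathbb P(J'\ne J(O'))\le n_\Omega Ka\le\delta/3.$$

*3) Estimates.* Since $Ka\le1/2$, we have $Ka/2\le p\le1/2$. By (13),
$$t=p\kappa\ge K\theta/2\ge(C/24)\Lambda\log\Lambda.$$
For a sufficiently large absolute $C$, this gives $t\ge e$ and $t/\log t\ge5C_0\Lambda$. Using $r\le2\Lambda$,
$$\log(6Qr\,t^r)\le5\Lambda\log t\le t/C_0.$$
Together with $|\mathcal V|\le\delta Q$, this bounds the second term of (11) by $\delta/3$. The choice of $\theta$ gives the same bound for the first term. Hence $\mathcal R(J(O))\subseteq\mathcal L(J(O'))$ with probability at least $1-\delta$.

*4) Comparison.* On this event, fix $x$ and let $s=h^\varepsilon_{\rm PB}(x,O')$. If $s=1$, (14) is trivial. Otherwise, Lemma 2 and (10) give $H(\xi,O)\le s$ at every grid point within $2\eta$ of $x$. By (9), $h(x,O)\le s$. ∎

By Lemma 1, (14) implies that the safe set and domain of $h(\cdot,O)$ contain those of every CBF with margin $\varepsilon$ for the denser environment. Only this comparison is probabilistic. Invariance and recovery hold even if the actual environment is unrelated to $\mu$.

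**Remark 1.** Suppose a regressor satisfies $|\hat h(x,T)-h(x,T)|\le\epsilon_h$ for all $x$ and all $|T|\le r$. Extending it by (4) gives $|\hat h(x,O)-h(x,O)|\le\epsilon_h$ for every $O$. The uniform error bound assumed in the stability analysis of [1] therefore only has to be established on scenes with at most $r$ obstacles. The labels must come from (8), which anticipates additional obstacles. The PCBF values of the small scenes would not in general give a valid barrier.

**Remark 2.** Theorem 1 is a representation result. Algorithm 1 uses a grid whose size is exponential in $n+m$, and direct evaluation of (4) involves up to $(|O|+1)^r$ terms. The barrier is piecewise constant in the obstacle parameters.

## VI. EXAMPLES

Both examples use the following bound, which requires only invariance. For a state $x_0$, a *wall* is a finite family of cells with the following property: in any environment meeting all its cells, no controller can robustly satisfy the constraints from $x_0$.

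**Lemma 6.** *Let $O$ be a Poisson process with non-atomic intensity. Suppose $x_0$ has $P$ walls, all of whose cells are pairwise disjoint and have intensity mass $a>0$. Every safe-set map of order $r$ satisfies*
$$\mathbb P(x_0\in\mathcal S(O))\le\exp\big(-P(1-e^{-a})^r\big).$$

*Proof.* Generate $O$ in each cell from a Poisson count and an independent sequence of independent points. Condition on the first point of each sequence. The first points of one wall form an environment whose safe set excludes $x_0$. Some subset $T$ of at most $r$ of them therefore has $x_0\notin\mathcal S(T)$.

Each first point belongs to $O$ independently with probability $1-e^{-a}$. Thus $T\subseteq O$ with probability at least $(1-e^{-a})^r$, independently across walls. Any one of these events implies $x_0\notin\mathcal S(O)$. ∎

### A. Linear System

Let $d\ge1$ and $\ell\ge2176$ be integers. Put $\sigma=1/(4\ell)$, $\Gamma=\{0,\sigma,\dots,(\ell-1)\sigma\}^d$ and $P=|\Gamma|=\ell^d$. Consider the state $x=(\alpha,y,z)\in\mathbb R^{3d}$ with
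$$\alpha(k+1)=w(k),\qquad y(k+1)=\alpha(k),\qquad z(k+1)=u(k),$$
and $\mathcal U=\mathcal W=\Gamma$. We call the points of $\Gamma\times\Gamma$ *sites* and the sets $\{\gamma\}\times\Gamma$ *columns*. The disturbance announces a column, and the controller then selects a site in it.

Let $\Omega=\Gamma\times\Gamma\times[0,1]$, where the last coordinate only serves to make the intensity non-atomic. Define
$$c_0(x)=4\|x\|-3,\qquad c_1(x,o)=\sigma/4-\|(y,z)-\operatorname{site}(o)\|.$$
Assumption 1 holds with $L=4$. Take $\varepsilon=\Delta=\sigma/8$ and $\delta=1/4$. Then $Q=768\ell(2176\ell)^{4d}$, so $P\le Q\le P^{10}$. Given $K\ge1$, let $\mu$ be uniform with mass $a=(\log P)/(2K)$ per site. Let $x_0$ have $\alpha=0$ and all other coordinates equal to $-1/4$.

**Theorem 2.** *For this system and intensity, suppose a contextual CBF of order $r$ satisfies (14) with probability at least $3/4$. Then*
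$$K\ge\frac{\log P}{2}\,\max\Big\{P^{1/r}-1,\ \frac1{\log(1+r/\log P)}\Big\}.\tag{15}$$

*Proof.* In $O'=O\cup O^+$, each site is free with probability $P^{-1/2}$. Every column has a free site except with probability at most $Pe^{-\sqrt P}\le1/4$.

On that event, let the controller round $\alpha$ to $\gamma\in\Gamma$ and choose $u$ such that $(\gamma,u)$ is free. Under perturbations of size $\varepsilon$, the next value of $(y,z)$ is within $2\varepsilon$ of this site. At all times, $c_1\le-\sigma/2$ for every obstacle and $c_0\le-1$. Hence $h^\varepsilon_{\rm PB}(x_0,O')=-\Delta$, and the hypothesis gives $\mathbb P(h(x_0,O)\le0)\ge1/2$.

Each column is a wall, since the disturbance can select it. Lemma 6 yields $P(1-e^{-a})^r\le\log2<1$, and therefore
$$\frac{\log P}{2K}=a\le\log\Big(1+\frac1{P^{1/r}-1}\Big).$$
The two bounds in (15) follow from $\log(1+t)\le t$ and $P^{1/r}-1\ge(\log P)/r$, respectively. ∎

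Since $\log P\ge(\log Q)/10$, order $O(\log Q)$ forces $K=\Omega(\log Q)$. Conversely, any $K$ polynomial in $\log Q$ forces $r=\Omega(\log Q/\log\log Q)$. Each of the two bounds at the end of Theorem 1 is thus optimal up to a factor $O(\log\log Q)$ when the other is retained.

An alternative to higher order is to pool single-obstacle features into a latent vector. We model this by a *$b$-bit encoder*: a deterministic automaton with at most $2^b$ states that reads a list of obstacles once and then accepts or rejects $x_0$. Its transitions may depend arbitrarily on $x_0$, and measurably on the obstacle. This includes sum and maximum pooling in a $b$-bit accumulator, followed by any decoder. The encoder is *sound* if it rejects every list for which the constraints cannot be robustly satisfied from $x_0$. The next proof uses the cut-and-paste principle behind streaming lower bounds [19].

**Proposition 2.** *In the same example, suppose a sound $b$-bit encoder accepts $O$, listed in uniformly random order, with probability at least $1/2$. With $\lambda=\sum_{j=1}^{2P}1/j$,*
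$$b\log4+\log(8P)\ge\frac{P\log P}{8K\lambda^2}.$$

*Proof.* Denote the left side by $\beta$. Order the obstacles by independent uniform time stamps, and cut the list into consecutive blocks $j=1,\dots,2P$, where block $j$ has intensity $a/(j\lambda)$ per site.

For a pair of automaton states, consider the sites that occur in no list leading from the first state to the second. Let $Z_j$ be this set for the entry and exit states of block $j$. Block $j$ avoids $Z_j$, and it avoids any fixed set $Z$ with probability $e^{-a|Z|/(j\lambda)}$. A union bound over blocks and state pairs gives
$$|Z_j|\le j\lambda\beta/a\quad\forall j,$$
except with probability at most $2P\cdot4^be^{-\beta}=1/4$. Fix an accepted list satisfying these inequalities.

If the claim fails, then $\sum_j|Z_j|/j^2\le\lambda^2\beta/a<P/4$. Some column therefore has $\sum_jz_j/j^2<1/4$, where $z_j$ counts its sites in $Z_j$. For each $k\le P$, at least $k$ of the first $2k$ blocks have $z_j<k$, as otherwise this sum would exceed $1/4$. We can thus choose distinct blocks $j_1,\dots,j_P$ with $z_{j_k}<k$.

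For $k=P,\dots,1$, pick one of the $k$ sites of this column not yet picked, choosing it outside $Z_{j_k}$. Replace block $j_k$ by a list that contains this site and has the same entry and exit states. The resulting list is accepted and fills the column, contradicting soundness. ∎

For $K$ polynomial in $\log Q$, such an encoder needs $P^{1-o(1)}$ bits.

### B. Vehicle in a Poisson Field

Consider a planar vehicle with position $q$, velocity $v$ and dynamics
$$q(k+1)=q(k)+v(k),\qquad v(k+1)=v(k)+u(k),\qquad\|u(k)\|\le1.$$
Its lateral speed is constrained by $|v_2|\le1$. Obstacles are open, axis-parallel unit squares, which the segment $[q,q+v]$ must avoid. Their centres form a Poisson process of density $\rho$ in $\mathbb R^2$. Safe-set maps extend to this infinite environment through the intersection in Definition 2. The example concerns invariance only and does not use Assumption 1.

Let $V_r(\rho)$ be the supremum of the speeds $V\geq0$ for which some safe-set map of order $r$ contains the state $x_V$, given by $q=0$ and $v=(V,0)$, with probability at least $1/2$. The first segment is free with probability $e^{-\rho(V+1)}$, so no map of any order certifies a speed above $1/\rho$.

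**Theorem 3.** *For every integer $r\ge1$ and every $\rho>0$ for which the lower bound below is at least $1$,*
$$\frac1{80r^2}\,\rho^{-r/(r+1)}\le V_r(\rho)\le80\,\rho^{-r/(r+1)}.$$

*Proof.* *1) Upper bound.* Suppose a speed $1\le V\le1/\rho$ is certified. At times $k\le V/2$, the forward speed is at least $V/2$. Any admissible path therefore crosses $0\le q_1\le V^2/4$ with slope at most $2/V$ in absolute value.

This range contains at least $V$ disjoint vertical slabs of width $V/8$. Cover the reachable part of each slab by finitely many cells of that width and height $1/5$. Within a slab, the height of the path changes by at most $1/4$. Since $1/4+1/5<1/2$, the path hits any obstacle centred in the cell through which it enters. Each slab is thus a wall, with cell mass $a=\rho V/40$. Lemma 6 and $1-e^{-a}\ge a/2$ give $V(\rho V/80)^r\le1$, which implies the upper bound.

*2) An invariant set.* For a state with $v_1\ge0$, let $X_k$ be the forward position after $k$ steps of full braking, $u_1=-\min\{v_1,1\}$. Forward motion ends at time $N=\lceil v_1\rceil$. Call an obstacle centre $o$ *relevant at time $k$* if
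$$X_k-\tfrac12\le o_1\le X_{k+1}+\tfrac12,\qquad|o_2|\le r+\tfrac12.$$
Put $g=2r+2$ and $\tau=2rg\le8r^2$. Let $\mathcal S(O)$ consist of the states with $v_1\ge0$ such that:

- (i) no obstacle is relevant at time $N$, and fewer than $r$ obstacles are relevant during any $\tau$ consecutive times;
- (ii) some trajectory with full forward braking satisfies all constraints and $|q_2|\le r$ forever.

The first input of the trajectory in (ii) preserves both conditions, so $\mathcal S$ is a safe-set map.

*3) Its order.* Both conditions pass to subsets of $O$, and a violation of (i) involves at most $r$ obstacles. It remains to deduce (ii) for $O$ from (i) for $O$ and (ii) for its subsets of size at most $r$.

The times at which an obstacle is relevant form an interval. Relevance at $k-1$ and $k+1$ forces $X_{k+1}-X_k\le1$, and hence $k+1\ge N$, which (i) excludes. Each obstacle is therefore relevant at no more than two times.

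Call a time *busy* if some obstacle is relevant, and *idle* otherwise. Split the busy times into clusters at every run of at least $g$ idle times. If a cluster involved $r$ or more obstacles, then $r$ of them would be relevant within its first $2r-1$ busy times. These fit in $\tau$ consecutive times, contradicting (i). Each obstacle blocks at most one of the lanes $q_2=0,\dots,r-1$, so every cluster leaves a lane free.

Pass the first cluster along the trajectory given by (ii) for its own obstacles. If there is no cluster, use (ii) for the empty set. In each subsequent idle run, cancel the lateral velocity, move to the next free lane in $2r$ equal lateral steps, and cancel the lateral velocity again. This takes $g$ steps and respects $|u_2|\le1$, $|v_2|\le1$ and $|q_2|\le r$. Hold that lane through the next cluster. No obstacle can be hit at a time when it is not relevant, so (ii) holds for $O$.

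*4) Acceptance.* Let $V=\rho^{-r/(r+1)}/(80r^2)\ge1$. If (i) holds at $x_V$ and the first $g$ times are idle, the same lane changes give (ii). The region relevant during the first $g$ times or at time $N$ has area at most $18r^2V$. Only $N\le2V$ windows of length $\tau$ need checking, and each has area at most $27r^3V$. The rejection probability is therefore at most
$$18r^2\rho V+2V\frac{(27r^3\rho V)^r}{r!}\le18r^2\rho V+2V(74r^2\rho V)^r\le\frac{18}{80}+\frac2{80}<\frac12.\qquad∎$$

Per-obstacle designs are thus limited to speeds of order $\rho^{-1/2}$, as is braking in a straight line. Pairs of obstacles give $\rho^{-2/3}$ and triples give $\rho^{-3/4}$. For small $\rho$, order $\lceil\log(1/\rho)\rceil$ comes within a factor $O(\log^2(1/\rho))$ of the limit for all safety filters.

## VII. CONCLUSION

For Lipschitz systems on bounded domains with static obstacles, a barrier that is valid in all environments can be assembled from logarithmically many obstacles at a time. In Poisson environments, it is with high probability no more conservative than a robust infinite-horizon PCBF facing a nearly logarithmic increase in obstacle density. The order and the density factor are optimal up to an iterated logarithm, and the vehicle example shows that each additional order can improve the scaling of the certified speed. It remains open whether the factor $\log\log Q$ in (13) is necessary, and whether suitable patterns can be learned without a state grid.

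## REFERENCES

[1] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610.

[2] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, no. 5, 2023.

[3] T. Fraichard and H. Asama, "Inevitable collision states: A step towards safer robots?" *Advanced Robotics*, vol. 18, no. 10, 2004.

[4] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," arXiv:2309.06647.

[5] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," arXiv:2210.01354.

[6] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477.

[7] B. Derajić, S. Bernhard, and W. Hönig, "CN-CBF: Composite neural control barrier function for robot navigation in dynamic environments," arXiv:2603.06921.

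[8] N. J. Bhave and P. Khound, "Transferable neural CBFs via generalized closure," arXiv:2611.20929.

[9] A. F. Sahin, Y. Yazoglu, J. Talbot, Z. Feng, J. Dallas, and S. Bansal, "Context-conditioned Hamilton-Jacobi reachability for adaptive safety filtering," arXiv:2610.08115.

[10] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," in *Proc. IEEE ICRA*, 2012.

[11] A. Syed, A. Nambiar, and J. W. Siegel, "Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling," arXiv:2605.08377.

[12] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, vol. 281, 1985.

[13] B. Rossman, "The monotone complexity of $k$-clique on random graphs," *SIAM J. Comput.*, vol. 43, no. 1, 2014.

[14] B. Cavalar, M. Kumar, and B. Rossman, "Monotone circuit lower bounds from robust sunflowers," *Algorithmica*, vol. 84, 2022.

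[15] B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff, "Negations are powerful even in small depth," arXiv:2512.19515.

[16] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, vol. 28, 2015.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, no. 3, 2021.

[18] T. Bell, S. Chueluecha, and L. Warnke, "Note on sunflowers," *Discrete Math.*, vol. 344, 2021, arXiv:2009.09327.

[19] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, no. 1, 1999.
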